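# Can the Trifling Region Be Removed? The Sharp Uniform Error of MLPs In-Context

Claude

*Autonomous unpublished manuscript*

**Abstract.** MLPs are universal in-context for targets whose values are $M$-point empirical measures, provided that a small *trifling region* of prompts is discarded. *How large must the error be on that region?* We determine it up to absolute constants. On a $q$-dimensional domain of prompts, with output tokens in the unit ball of any norm on $\mathbb R^D$ and $q,M,D\ge2$, the best uniform $1$-Wasserstein error for the worst target is of order $\min\{q,M\}^{1-1/D}/M$. ReLU MLPs attain this error, and no continuous model, transformers included, does better. Attaching softmax weights to the $M$ output tokens changes the optimal order to $\min\{q,M\}/M^{1+1/D}$.

## 1. Introduction

Kratsios and Furuya (2025) proved that multilayer perceptrons (MLPs) are universal approximators in-context. Their targets send a permutation-invariant context and a query to a measure on $M$ tokens in $\mathbb R^D$, and their network returns these tokens as the rows of an $M\times D$ matrix. The guarantee holds outside a *trifling region* of small probability. For real-valued targets on a cube, such regions can be removed by taking medians of shifted approximators (Lu et al., 2021). This leads us to ask:

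$$\textit{How well can an MLP approximate a measure-valued target on every prompt?}\tag{Q}$$

Some error is unavoidable. Let the query $x$ range over the unit disc of $\mathbb C$, and let the target be $\frac12(\delta_{\sqrt x}+\delta_{-\sqrt x})$. After one turn around the origin the two tokens have traded places, while the rows of a continuous model must return to where they started. This is the *responsibility problem* of set prediction (Zhang et al., 2020).

The size of the error is less clear. One can make $M/2$ pairs of tokens, at spacing $M^{-1/D}$, trade places along a single loop. This suggests an error of order $M^{-1/D}$. However, a model may repair the pairs one after another, and then it pays much less.

Our main result, Theorem 1, shows that the dimension $q$ of the set of prompts governs how many repairs must take place *simultaneously*. The answer to (Q) is

$$\frac{\min\{q,M\}^{1-1/D}}{M},$$

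with constants that depend on none of $q$, $M$, $D$ or the norm. The lower bound uses only continuity, so it applies equally to transformers. The *read-out* does matter. If the rows carry softmax weights, as in an attention layer, then the optimal error drops by a factor of order $(M/q)^{1/D}$ when $q\le M$.

### 1.1 Secondary Contributions

We also determine the effect of outputting $L>M$ rows. With equal weights the error remains positive for every $L$, and we find its order for every multiple $L$ of $M$. With softmax weights it keeps the same order until the number of extra rows is comparable to $\min\{q,DM\}$, and it vanishes at a constant multiple of that number.

The upper bound for equal weights comes from an oracle inequality for *arbitrary* continuous measure-valued targets (Theorem 3). It compares one MLP, on every prompt, with the best $L$-point approximation chosen separately for that prompt.

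### 1.2 Related Literature

**Obstructions to Ordering a Set.** Zhang et al. (2020), Hayes et al. (2023) and Dym et al. (2024) show that unordered point clouds cannot be listed continuously when $D\ge2$. Dym et al. restore continuity by averaging several orderings with input-dependent weights, and the vanishing statement in Theorem 1(ii) is in that spirit. Baris (2026), completing work of Vassiliev and Karasev, computes how many open sets with continuous orderings are needed to cover the configuration space. These results concern exact orderings. To our knowledge, the optimal error of an approximate one has not been determined.

**Measure-Valued Approximation.** Kratsios et al. (2023) and Vladarean et al. (2026) obtain approximation guarantees in which the number of output atoms grows with the required accuracy. Furuya et al. (2026) prove that pushforward models are universal on suitable non-atomic inputs. Their counterexamples for atomic inputs are values that the model cannot represent even at a single prompt. In Theorem 1, every value of the target is exactly representable.

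**Quantization.** A fixed measure on a ball is within $O(L^{-1/D})$ of an $L$-point empirical measure (Chevallier, 2018). For continuous families, the closest precedent that we know is the Thomsen–Li theorem from operator algebras (Thomsen, 1994; Li, 1999). It gives uniform approximation by $L$ continuously moving atoms as $L\to\infty$. For empirical targets and fixed $q$, our error is $O(1/L)$, which is below the quantization rate in every dimension $D\ge2$.

**Tools.** We borrow the space-filling order of Platzman and Bartholdi (1989), and our rounding is a variant of systematic sampling (Madow, 1949). Averaged or smoothed quantile maps also appear in Vladarean et al. (2026) and Furuya et al. (2026). Counting fractional coordinates on low-dimensional faces is standard in linear-programming rounding (Lenstra et al., 1990). The lower bounds use the Borsuk–Ulam theorem for products of spheres (Fadell and Husseini, 1988).

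## 2. Preliminaries

### 2.1 Contexts and Their Dimension

As in Kratsios and Furuya (2025), a *permutation-invariant context* (PIC) on $\mathcal X\subseteq\mathbb R^d$ is a probability measure $\sum_{n=1}^Nw_n\delta_{x_n}$. Its tokens $x_n\in\mathcal X$ are distinct, and its weights are positive multiples of $1/C$. The set $\mathcal P_{C,N}(\mathcal X)$ of PICs carries the $1$-Wasserstein metric $\mathcal W_1$.

A *prompt* is a pair $z=(\mu,x)$ in a compact set $\mathcal K\subseteq\mathcal P_{C,N}(\mathcal X)\times\mathcal X$. A network reads $\mu$ as a matrix with rows $(x_n,w_n)$, listed in any order. Let $\tilde{\mathcal K}\subset\mathbb R^{N\times(d+1)}\times\mathbb R^d$ be the set of all these representatives, and let $\varpi:\tilde{\mathcal K}\to\mathcal K$ forget the order.

We write $\dim$ for covering dimension. Thus a compact metric space has dimension at most $q$ if it has arbitrarily fine finite open covers in which no point lies in more than $q+1$ sets. Covering dimension is at most Hausdorff dimension (Hurewicz and Wallman, 1941, Ch. VII), and hence at most doubling dimension. Our upper bounds therefore apply to the $q$-dimensional PICs of Kratsios and Furuya.

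### 2.2 Read-Outs and Error Floors

Fix any norm on $\mathbb R^D$, with closed unit ball $\mathcal Y$, and use it to define $\mathcal W_1$ on outputs. Let $\mathcal P(\mathcal Y)$ be the set of Borel probability measures on $\mathcal Y$. Let $\mathcal P_M(\mathcal Y)$ consist of the measures $\frac1M\sum_{i=1}^M\delta_{a_i}$ with $a_i\in\mathcal Y$, repetitions being allowed. The *quantization error* of $\nu\in\mathcal P(\mathcal Y)$ is

$$e_L(\nu)=\min_{\nu'\in\mathcal P_L(\mathcal Y)}\mathcal W_1(\nu,\nu').$$

A network outputs rows $y_1,\dots,y_L\in\mathbb R^D$, and possibly logits $\ell\in\mathbb R^L$. Its prediction $\hat f$ is one of

$$\underbrace{\frac1L\sum_{i=1}^L\delta_{y_i}}_{\text{uniform read-out}}\qquad\text{or}\qquad\underbrace{\sum_{i=1}^L\operatorname{softmax}(\ell)_i\,\delta_{y_i}}_{\text{softmax read-out}}.$$

An $M\times D$ output matrix corresponds to the uniform read-out with $L=M$. We define the *error floors*

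$$\mathcal E_L^{\rm unif},\ \mathcal E_L^{\rm soft}\;=\;\sup_f\ \inf_{\hat f}\ \max_{\tilde z\in\tilde{\mathcal K}}\ \mathcal W_1\big(f(\varpi(\tilde z)),\hat f(\tilde z)\big).$$

The supremum runs over continuous $f:\mathcal K\to\mathcal P_M(\mathcal Y)$. The infimum runs over ReLU MLPs of any size with the indicated read-out.

## 3. Main Result

**Setting 1.** Let $D,M\ge2$. Let $\mathcal K$ be a compact set of prompts with $\dim\mathcal K=q\ge2$, and put $\kappa=\min\{q,DM\}$.

**Theorem 1 (The Error Floor).** *In Setting 1, suppose that $\mathcal K$ contains a homeomorphic copy of $[0,1]^q$.*

(i) ***Uniform Read-Out:*** *For every positive multiple $L$ of $M$,*
$$\mathcal E_L^{\rm unif}\asymp\frac{\min\{q,DM,L\}^{1-1/D}}{L}.$$

(ii) ***Softmax Read-Out:*** *For $M\le L\le M+\kappa/48$,*
$$\mathcal E_L^{\rm soft}\asymp\frac{\min\{q,M\}}{M^{1+1/D}},$$
*whereas $\mathcal E_L^{\rm soft}=0$ for $L\ge M+2\kappa+3$.*

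*All implied constants are absolute. The upper bounds do not require the cube. The lower bounds hold with arbitrary continuous maps in place of MLPs, and the one in (i) holds for every $L\ge M$.*

For example, the hypotheses hold with $q=(N+1)d$ whenever $\mathcal K$ has non-empty interior in $\mathcal P_{C,N}(\mathbb R^d)\times\mathbb R^d$. If instead $M=1$ or $D=1$, the tokens can be listed continuously, by sorting, and the floor with $L=M$ is zero.

In high dimension the floor does not decay with $M$ at all.

**Corollary 2 (High-Dimensional Tokens).** *Under the hypotheses of Theorem 1, let $q\ge M$ and $D\ge\log_2M$. There is a continuous target on which every continuous model with $M$ rows, and either read-out, has uniform error at least $1/384$.*

For comparison, the constant prediction $\delta_0$ has error at most $1$ on every target. Our last statement covers general targets and controls the error both on and off the trifling region.

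**Theorem 3 (Oracle Inequality).** *In Setting 1, let $f:\mathcal K\to\mathcal P(\mathcal Y)$ be continuous, let $\mathbb P$ be a Borel probability measure on $\mathcal K$, and let $L\ge1$ and $\varepsilon>0$. There are a ReLU MLP $\hat f$ with $L$ rows and uniform read-out, and a Borel set $\mathcal R$ with $\mathbb P(\mathcal R)\le\varepsilon$, such that the following hold whenever $z=\varpi(\tilde z)$.*

(i) ***Off the Trifling Region:*** *If $z\notin\mathcal R$, then $\mathcal W_1(f(z),\hat f(\tilde z))\le e_L(f(z))+\varepsilon$.*

(ii) ***On Every Prompt:***
$$\mathcal W_1\big(f(z),\hat f(\tilde z)\big)\le(2q+1)\,e_L(f(z))+480\,\frac{\min\{2q+2,L\}^{1-1/D}}{L}+\varepsilon .$$

Taking $M=L$ in Theorem 1 shows that the middle term has the optimal order for $L\ge2$.

## 4. Unpacking the Proof

For a finite set $V\subset\mathcal Y$, let $\Sigma_L(V)$ be the set of $m\in[0,\infty)^V$ with $\sum_vm_v=L$. We view $m$ as a vector of possibly fractional token counts, and $m/L$ as a probability measure. Let $\operatorname{fr}(m)$ be the number of non-integer coordinates of $m$. The lemmata of this section are proved in Appendix A.

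### 4.1 Step 1 - Interpolating with Few Fractional Tokens

Interpolating between integer vectors by a partition of unity can make every count fractional. The first lemma gives an interpolation in which only $O(q)$ counts are fractional at any prompt, however large $L$ is.

**Lemma 4 (Few Fractional Tokens).** *Let $K$ be a compact metric space with $\dim K\le q$, carrying a Borel probability measure $\mathbb P$. Let $f:K\to\mathcal P(\mathcal Y)$ be continuous, $L\ge1$ and $\eta>0$. There are a finite $V\subset\mathcal Y$ and continuous maps $m^{(n)}:K\to\Sigma_L(V)$ such that, for all $n\ge1$ and $z\in K$,*
$$\operatorname{fr}(m^{(n)}(z))\le2q+2,\qquad\mathcal W_1\big(f(z),m^{(n)}(z)/L\big)\le(2q+1)e_L(f(z))+\eta .$$
*For $\mathbb P$-almost every $z$, the sequence $m^{(n)}(z)$ converges to an integer vector $m$ with $\mathcal W_1(f(z),m/L)\le e_L(f(z))+\eta$.*

### 4.2 Step 2 - From Counts to Equally Weighted Rows

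Next we order $V$ along a short tour and read the rows off the quantile function of $m$. The quantile levels are staggered, so that the number of rows in transit is at most the number of fractional counts.

**Lemma 5 (Staggered Rounding).** *There is a continuous map $R:\Sigma_L(V)\to\mathcal Y^L$ such that, for every $m$,*
$$\mathcal W_1\Big(\frac mL,\ \frac1L\sum_{i=1}^L\delta_{R(m)_i}\Big)\le480\,\frac{\min\{\operatorname{fr}(m),L\}^{1-1/D}}{L}.$$

### 4.3 Step 3 - From Counts to Softmax-Weighted Rows

A row of weight zero can travel at no cost. We free such rows by merging a few tokens that are only $O(M^{-1/D})$ apart.

**Lemma 6 (Merging).** *Let $s\ge0$ be an integer and $M\ge6s+6$. There is a continuous map $m\mapsto m'$ from $\{m\in\Sigma_M(V):\operatorname{fr}(m)\le s\}$ to $\Sigma_M(V)$ with*
$$|\operatorname{supp}m'|\le M-1,\qquad\mathcal W_1(m/M,m'/M)\le66(s+1)M^{-1-1/D}.$$

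**Lemma 7 (Weighted Rows).** *Let $S\ge1$ be an integer and $\eta>0$. On $\{m\in\Sigma_M(V):|\operatorname{supp}m|\le S\}$ there are continuous maps $y_1,\dots,y_{S+1}$ into $\mathcal Y$, and continuous probability weights $w_1,\dots,w_{S+1}$, such that $\mathcal W_1(m/M,\sum_iw_i\delta_{y_i})\le\eta$.*

### 4.4 Step 4 - Forcing Many Failures at One Prompt

For the lower bounds, we let $k$ pairs of tokens rotate independently, each with $p$ degrees of freedom.

**Lemma 8 (Simultaneous Failure).** *Suppose that $\mathcal K$ contains a copy of $[0,1]^q$. Let $k,p\ge1$ be integers with $2k\le M$, $p\le D-1$ and $2kp\le q$. Let $n\in\{k+1,M\}$ and $\rho=n^{-1/D}/16$. There is a continuous $f:\mathcal K\to\mathcal P_M(\mathcal Y)$ with the following property. For all continuous $y_1,\dots,y_L:\tilde{\mathcal K}\to\mathbb R^D$, there is an input at which the target has $M$ distinct atoms, including $k$ disjoint marked pairs, such that:*

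(i) ***Separation:*** *Each marked atom is at distance at least $4\rho$ from every other atom. If $n=M$, this holds for all atoms.*

(ii) ***Failure:*** *Each marked pair either is abandoned or has at least $p$ stray rows.*

*Here a pair is abandoned if every row is at distance at least $2\rho$ from both of its atoms. A row is stray for a pair if its distance to one of the two atoms lies in $(\rho,2\rho)$.*

### 4.5 Step 5 - Proofs of the Main Statements

By Lemma 9 in Appendix B, it suffices for the upper bounds to construct rows and weights that are continuous on $\mathcal K$.

**Proof of Theorem 3.** Apply Lemma 4 with $\eta=\varepsilon/3$ and use the rows $R\circ m^{(n)}$. By Lemma 5, they satisfy (ii) for every $n$, with $\eta$ in place of $\varepsilon$.

The map $R$ is continuous and makes no error on integer vectors. Hence, for almost every $z$, the error converges to a limit of at most $e_L(f(z))+\eta$. For large $n$, the set $\mathcal R$ where the error exceeds $e_L(f(z))+2\eta$ has probability at most $\varepsilon$. Finally, apply Lemma 9 with accuracy $\eta$. ∎

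**Proof of Theorem 1: upper bounds.** The space $\mathcal P_M(\mathcal Y)$ is a Lipschitz image of $\mathcal Y^M$, so $\dim f(\mathcal K)\le DM$. If $q\le DM$, apply Lemma 4 to $f$. Otherwise, apply it to the inclusion $f(\mathcal K)\subset\mathcal P(\mathcal Y)$ and compose with $f$.

When $M$ divides $L$ we have $e_L\circ f=0$. For every $\eta>0$, we thus obtain a continuous $m:\mathcal K\to\Sigma_L(V)$ with
$$\operatorname{fr}(m(z))\le2\kappa+2\le3\kappa,\qquad\mathcal W_1(f(z),m(z)/L)\le\eta.\tag{1}$$
Lemma 5 now gives $\mathcal E^{\rm unif}_L\le1440\min\{\kappa,L\}^{1-1/D}/L$.

For (ii), use (1) with total mass $M$, and note that surplus rows may be given weight zero. We have $|\operatorname{supp}m(z)|\le M+\operatorname{fr}(m(z))\le M+2\kappa+2$. By Lemma 7, $\mathcal E_L^{\rm soft}=0$ for $L\ge M+2\kappa+3$.

It remains to bound $\mathcal E_M^{\rm soft}$. If $M\ge12q+18$, then Lemma 6 with $s=2q+2$, followed by Lemma 7 with $S=M-1$, gives
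$$\mathcal E^{\rm soft}_M\le66(2q+3)M^{-1-1/D}.$$
Otherwise $M\le21\min\{q,M\}$, and part (i) gives
$$\mathcal E_M^{\rm soft}\le\mathcal E_M^{\rm unif}\lesssim M^{-1/D}\lesssim\min\{q,M\}M^{-1-1/D}.\qquad∎$$

**Proof of Theorem 1: lower bounds.** Given $t$ with $\min\{q,M\}\le t\le\kappa$, put
$$k=\lfloor\min\{q,M\}/2\rfloor,\qquad p=\max\{1,\lfloor t/(2M)\rfloor\}.$$
Then $2k\le M$ and $p\le D-1$. Also $2kp\le q$: this is clear if $p=1$, and otherwise $2kp\le Mp\le t/2$. So Lemma 8 applies. Moreover,
$$k\ge\min\{q,M\}/3,\qquad kp\ge t/12.\tag{2}$$
For the second inequality, if $t\le M$ then $t=\min\{q,M\}$. If $t>M$, then $k\ge M/3$ and $p\ge t/(4M)$.

Work at the input provided by Lemma 8, and let $A$ be the number of marked pairs that are not abandoned. By separation, no row is stray for two pairs, and every stray row is farther than $\rho$ from all atoms. There are therefore at least $Ap$ such rows.

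*Uniform read-out.* Let $L\ge M$, and take $t=\min\{\kappa,L\}$ and $n=k+1\le t$. Then $p\le L/M$.

- If $A\ge k/2$, moving the stray rows costs at least $kp\rho/(2L)$.
- If $A<k/2$, moving the abandoned atoms costs at least $2k\rho/M\ge2kp\rho/L$.

By (2) and $\rho\ge t^{-1/D}/16$, the error is at least $t^{1-1/D}/(384L)$.

*Softmax read-out.* Take $t=\kappa$ and $n=M$. By (2), $L-M\le\kappa/48\le kp/4$. Let $U$ be the number of atoms with no row within distance $\rho$. The closed $\rho$-balls around the $M$ atoms are disjoint and contain no stray row. Hence
$$M-U\le L-Ap,\qquad U\ge2(k-A).$$
If $A\ge k/2$, the first inequality gives $U\ge kp/4$. Otherwise the second gives $U\ge k$. Whatever the weights, the error is at least
$$\frac{U\rho}{M}\ge\frac{k\rho}{4M}\ge\frac{\min\{q,M\}}{192\,M^{1+1/D}}.\tag{3}$$
∎

Corollary 2 follows from (3), because $M^{-1/D}\ge1/2$ and the uniform read-out is a softmax read-out with zero logits.

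## 5. Conclusion

For targets valued in $M$-point empirical measures, the trifling region cannot in general be removed. The error on it is determined by the dimension of the prompts, the number and dimension of the output tokens, and the read-out. For each read-out, MLPs attain the optimal order among all continuous models.

We have not bounded the size of the networks. We also leave open whether the factor $2q+1$ in Theorem 3 can be replaced by a constant.

## References

- N. Baris. The Vassiliev–Karasev lower bound for the Schwarz genus of configuration spaces is sharp. arXiv:2612.29248, 2026.
- J. Chevallier. Uniform decomposition of probability measures: quantization, clustering and rate of convergence. *J. Appl. Probab.*, 2018.
- N. Dym, H. Lawrence, J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.
- E. Fadell, S. Husseini. An ideal-valued cohomological index theory with applications to Borsuk–Ulam and Bourgin–Yang theorems. *Ergodic Theory Dynam. Systems*, 1988.
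- T. Furuya, N. H. Nelsen, F. Cole. Universal approximation of measure-to-measure operators by pushforwards. arXiv:2609.35483, 2026.
- A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.
- B. Hayes, C. Saitis, G. Fazekas. The responsibility problem in neural networks with unordered targets. arXiv:2304.09499, 2023.
- W. Hurewicz, H. Wallman. *Dimension Theory*. Princeton University Press, 1941.
- A. Kratsios, T. Furuya. Is in-context universality enough? MLPs are also universal in-context. arXiv:2502.03327, 2025.
- A. Kratsios, C. Liu, M. Lassas, M. V. de Hoop, I. Dokmanić. An approximation theory for metric space-valued functions with a view towards deep learning. arXiv:2304.12231, 2023.
- J. K. Lenstra, D. Shmoys, É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Math. Programming*, 1990.
- M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.
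- L. Li. Simple inductive limit C\*-algebras: spectra and approximations by interval algebras. *J. Reine Angew. Math.*, 1999.
- J. Lu, Z. Shen, H. Yang, S. Zhang. Deep network approximation for smooth functions. *SIAM J. Math. Anal.*, 2021.
- W. G. Madow. On the theory of systematic sampling, II. *Ann. Math. Statist.*, 1949.
- L. Platzman, J. Bartholdi. Spacefilling curves and the planar travelling salesman problem. *J. ACM*, 1989.
- K. Thomsen. Inductive limits of interval algebras: the tracial state space. *Amer. J. Math.*, 1994.
- M.-L. Vladarean, P. Fatemi, S. Sra. Learning with empirical measures: practical transformers with universality guarantees. arXiv:2612.49054, 2026.
- H. Whitney. The self-intersections of a smooth $n$-manifold in $2n$-space. *Ann. of Math.*, 1944.
- Y. Zhang, J. Hare, A. Prügel-Bennett. FSPool: learning set representations with featurewise sort pooling. *ICLR*, 2020.

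## Appendix A. Proofs of the Main Lemmata

We repeatedly use the volume bound: for $0<r\le1$, a maximal $r$-separated subset of $\mathcal Y$ is an $r$-net with between $r^{-D}$ and $(3/r)^D$ points.

### A.1 Proof of Lemma 4

**Step 1 - Nearly integer points of a Wasserstein ball.** Let $V\subset\mathcal Y$ be finite, let $\nu\in\mathcal P_L(\mathcal Y)$ be supported on $V$, and let $r\ge0$. Put
$$P=\{m\in\Sigma_L(V):\mathcal W_1(m/L,\nu)\le r\},\qquad P^{[j]}=\{m\in P:\operatorname{fr}(m)\le2j+2\}.$$

*Claim: for $j\ge1$, every continuous map $S^{j-1}\to P^{[j]}$ extends to a continuous map from the $j$-ball to $P^{[j]}$.*

The set $P$ is a convex polytope, since it is a linear image of the polytope of transport plans with first marginal $L\nu$ and cost at most $Lr$. Subdivide it by the hyperplanes $\{m_v=i\}$, for $v\in V$ and $i\in\mathbb Z$. The function $\operatorname{fr}$ is constant on the relative interior of each cell and does not increase on passing to a face. Thus $P^{[j]}$ is a subcomplex. We show that it contains the $j$-skeleton.

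Let $m$ lie in the relative interior of a cell $G$, and let $\pi$ be an optimal plan from $L\nu$ to $m$. The support of $\pi$ is a bipartite graph between sources and destinations. Each connected component has integer total mass, because every source does. So no component contains exactly one destination $v$ with $m_v\notin\mathbb Z$.

In a component with fractional destinations $v_0,\dots,v_t$, choose a path from $v_0$ to each $v_i$, $i\ge1$. Alternating signs along this path give a matrix supported on $\operatorname{supp}\pi$, with first marginal $0$ and second marginal $\delta_{v_i}-\delta_{v_0}$. Over all components, we obtain at least $\operatorname{fr}(m)/2$ matrices with linearly independent second marginals.

Within their span, the matrices $\xi$ of total transport cost zero form a subspace of dimension at least $\operatorname{fr}(m)/2-1$. For small $\xi$ in this subspace, both $\pi+\xi$ and $\pi-\xi$ are plans with the same cost as $\pi$. Their second marginals lie in $P$ and in every unit lattice cube containing $m$. Their midpoint is $m$, so both lie in $G$. Therefore
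$$\dim G\ge\operatorname{fr}(m)/2-1,$$
and $P^{[j]}$ contains the $j$-skeleton.

We now use cellular approximation: a map of CW complexes is homotopic to a skeleton-preserving map, relative to any subcomplex on which it already preserves skeleta (Hatcher, 2002, Theorem 4.8). A map $S^{j-1}\to P^{[j]}$ is thus homotopic in $P^{[j]}$ to a cellular map. This extends over the ball within the convex set $P$, and the extension can be pushed into the $j$-skeleton with its boundary fixed. The claim follows.

**Step 2 - Induction over the nerve.** Put $\beta=\eta/(4q+2)$. Choose a finite cover of $K$ by non-empty open sets $U_a$, with no point in more than $q+1$ of them, such that each $f(U_a)$ has diameter at most $\beta$. Pick $z_a\in U_a$, and let $\nu_a\in\mathcal P_L(\mathcal Y)$ attain $e_L(f(z_a))$. Since $e_L$ is $1$-Lipschitz,
$$\mathcal W_1(f(z),\nu_a)\le e_L(f(z))+2\beta\qquad(z\in U_a).\tag{4}$$

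Let $V=\bigcup_a\operatorname{supp}\nu_a$. The *nerve* of the cover is the simplicial complex whose simplices are the sets $\sigma$ of indices with $\bigcap_{a\in\sigma}U_a\ne\emptyset$. It has dimension at most $q$. For each $j$-simplex $\sigma$, choose a vertex $a_\sigma$ and set
$$d_\sigma=\max_{a,b\in\sigma}\mathcal W_1(\nu_a,\nu_b),\qquad P_\sigma=\{m\in\Sigma_L(V):\mathcal W_1(m/L,\nu_{a_\sigma})\le j\,d_\sigma\}.$$
By the triangle inequality, $P_\tau\subseteq P_\sigma$ for every proper face $\tau$ of $\sigma$.

We construct a continuous map $\Psi$ on the nerve that sends each $j$-simplex $\sigma$ into $P_\sigma^{[j]}$. On vertices, put $\Psi(a)=L\nu_a$. If $\Psi$ is defined on the $(j-1)$-skeleton, then $\Psi(\partial\sigma)\subseteq P_\sigma^{[j]}$, and Step 1 extends $\Psi$ over $\sigma$.

Let $\phi=(\phi_a)$ be any continuous partition of unity with $\phi_a=0$ outside $U_a$. Then $\phi(z)$ lies in the simplex $\sigma=\{a:z\in U_a\}$, and (4) gives $d_\sigma\le2(e_L(f(z))+2\beta)$. Consequently,
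$$\operatorname{fr}(\Psi(\phi(z)))\le2q+2,\qquad\mathcal W_1\big(f(z),\Psi(\phi(z))/L\big)\le(2q+1)\big(e_L(f(z))+2\beta\big).$$
These are the two required bounds.

**Step 3 - Shrinking the trifling region.** Fix one such $\phi$. For each $z$, the maximizer of $a\mapsto\alpha_a\phi_a(z)$ is unique for Lebesgue-almost every choice of the numbers $\alpha_a\in(1,2)$. By Fubini's theorem, some choice makes it unique for $\mathbb P$-almost every $z$. Put
$$\phi_a^{(n)}=\frac{(\alpha_a\phi_a)^n}{\sum_b(\alpha_b\phi_b)^n},\qquad m^{(n)}=\Psi\circ\phi^{(n)}.$$
Step 2 applies to every $\phi^{(n)}$. If the maximizer $a$ at $z$ is unique, then $z\in U_a$ and $m^{(n)}(z)\to L\nu_a$. The last assertion follows from (4). ∎

### A.2 Proof of Lemma 5

Order $V=\{v_1<\dots<v_n\}$ as in Lemma 10, and write $\Lambda(k)=96k^{1-1/D}$. Put $F_0=0$ and $F_j=m_{v_1}+\dots+m_{v_j}$. The quantile function is $Q(t)=v_j$ for $t\in(F_{j-1},F_j]$. For $1\le i\le L$, define
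$$J_i=\Big(i-1+\frac{i-1}L,\ i-1+\frac iL\Big),\qquad\lambda_i(v_j)=L\,\big|J_i\cap(F_{j-1},F_j]\big|,\qquad R(m)_i=\sum_v\lambda_i(v)\,v.$$
Each $\lambda_i$ is a probability measure on $V$ that depends continuously on $m$. Hence $R$ is continuous and takes values in $\mathcal Y^L$. The windows $J_i\subseteq(i-1,i)$ are pairwise disjoint *modulo one*.

We use the following consequence of Lemma 10. Suppose that $E_1,\dots,E_k\subseteq V$ are non-empty and $\max E_i\le\min E_{i+1}$. Listing a diametral pair from each set in order gives
$$\sum_{i=1}^k\operatorname{diam}E_i\le\Lambda(2k).\tag{5}$$

**Step 1 - A bound for all $m$.** The point $R(m)_i$ lies in the convex hull of $E_i=Q((i-1,i])$. Send the $i$-th unit of mass of $m$ to $R(m)_i$. By (5), the total cost is at most $\Lambda(2L)\le192L^{1-1/D}$.

**Step 2 - Comparing $m$ with $\bar m=\sum_i\lambda_i$.** Let $s=\operatorname{fr}(m)$. Write $F_j=\ell_j+\theta_j$ with $\ell_j\in\mathbb Z$ and $\theta_j\in[0,1)$. The windows $J_1,\dots,J_{\ell_j}$ lie below $F_j$, and the next one, if it exists, starts at $\ell_j+\ell_j/L$. Hence
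$$\Delta_j:=\sum_{h\le j}(\bar m_{v_h}-m_{v_h})=\min\{1,(L\theta_j-\ell_j)_+\}-\theta_j\in[-1,1].$$

The indices $0,\dots,n$ split into $s+1$ consecutive runs on which $\theta_j$ is constant. On the first run, $\theta_j=\Delta_j=0$. On each of the others, the integers $\ell_j$ are non-decreasing, so $\Delta_j$ is non-increasing and takes at most three values. Counting the changes between runs as well, we have $\Delta_j\ne\Delta_{j-1}$ at no more than $3s$ indices $j_1<\dots<j_r$.

Since $\Delta_0=\Delta_n=0$,
$$\bar m-m=\sum_{t=1}^{r-1}\Delta_{j_t}\big(\delta_{v_{j_t}}-\delta_{v_{j_{t+1}}}\big).$$
Kantorovich–Rubinstein duality and Lemma 10 give $L\,\mathcal W_1(m/L,\bar m/L)\le\Lambda(3s)$.

**Step 3 - Comparing $\bar m$ with the rows.** If $\lambda_i$ is not a point mass, then $J_i$ contains some $F_j$, and so $\theta_j\in(\frac{i-1}L,\frac iL)$. The $\theta_j$ take at most $s$ non-zero values, so this happens for at most $s$ indices $i$. By (5), moving each $\lambda_i$ to its barycentre $R(m)_i$ costs at most $\Lambda(2s)$ in total.

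Steps 2 and 3 give a total cost of at most $\Lambda(3s)+\Lambda(2s)\le480s^{1-1/D}$. Combine this with Step 1 and divide by $L$. ∎

### A.3 Proof of Lemma 6

By the volume bound, $V$ can be partitioned into at most $\lfloor M/2\rfloor$ bins of diameter at most $6\lfloor M/2\rfloor^{-1/D}\le11M^{-1/D}$. Order the bins, order the points of each bin $b$, and fix a point $v_b\in b$.

Let $n_b$ be the mass of $m$ in $b$. Put $T=3s+3$ and
$$t_b=\min\Big\{(n_b-1)_+,\ \Big(T-\sum_{b'<b}(n_{b'}-1)_+\Big)_+\Big\},\qquad u_b=\min\{n_b,2t_b\}.$$
Since $\sum_b(n_b-1)_+\ge M/2\ge T$, we have $\sum_bt_b=T$.

Remove the first $u_b$ units of mass from each bin, and call the remainder $m^\circ$. Explicitly, $m^\circ_v=\min\{m_v,(G_v-u_b)_+\}$, where $G_v$ is the mass in $b$ up to and including $v$. Set
$$m'=m^\circ+\sum_bu_b\delta_{v_b}.$$
This is continuous in $m$. A mass of at most $2T$ moves by at most $11M^{-1/D}$, which gives the stated distance bound.

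It remains to count the support. Call $b$ *exceptional* if it contains a non-integer coordinate of $m$, or if $0<t_b<(n_b-1)_+$. The second condition holds for at most one bin, so at most $s+1$ bins are exceptional.

In every other bin, $t_b$, $u_b$ and the coordinates of $m^\circ$ are integers. In an exceptional bin, the removal creates at most one new non-integer coordinate. Thus $\operatorname{fr}(m^\circ)\le2s+1$, and
$$|\operatorname{supp}m^\circ|\le M-\sum_bu_b+2s+1.$$

Every bin satisfies $u_b\ge t_b$. A non-exceptional bin with $u_b>0$ has $t_b\ge1$ and $n_b\ge t_b+1$, and hence $u_b\ge t_b+1$. Therefore
$$\#\{b:u_b>0\}\le\sum_bu_b-T+s+1.$$
Adding the last two bounds gives $|\operatorname{supp}m'|\le M-T+3s+2=M-1$. ∎

### A.4 Proof of Lemma 7

Fix $\epsilon\in(0,1)$ and any order on $V$. Starting at $0$, lay down consecutive closed intervals $I_v$ of lengths $(1+1/S)\min\{1,m_v/\epsilon\}$. They lie in $[0,S+1]$. For $1\le i\le S+1$, put
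$$\lambda_{iv}=S\,\big|[i-1/S,\,i]\cap I_v\big|,\qquad y_i=\sum_v\lambda_{iv}\,v.$$
Since $\sum_v\lambda_{iv}\le1$, we have $y_i\in\mathcal Y$. If $\lambda_{iv}>1-\epsilon$, then $\|y_i-v\|\le2\epsilon$. If $m_v\ge\epsilon$, then $I_v$ has length $1+1/S$, so it contains some $[i-1/S,i]$, and $\lambda_{iv}=1$ for that $i$.

Define
$$g_{iv}=(\lambda_{iv}-1+\epsilon)_+,\qquad p_{iv}=\frac{g_{iv}}{\max\{\epsilon,\sum_{i'}g_{i'v}\}}.$$
Then $\sum_ip_{iv}\le1$, with equality when $m_v\ge\epsilon$. Give row $i$ the weight $\sum_vp_{iv}m_v/M$, and add the unassigned weight, which is at most $S\epsilon/M$, to the first row.

All these quantities are continuous in $m$. The assigned mass moves by at most $2\epsilon$, and the rest by at most $2$. The error is thus at most $2\epsilon+2S\epsilon/M$, which is below $\eta$ for small $\epsilon$. ∎

### A.5 Proof of Lemma 8

We use two classical facts.

- **Embedding** (Whitney, 1944). A closed smooth manifold of dimension $j\ge1$ embeds in $\mathbb R^{2j}$.
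- **Product Borsuk–Ulam** (Fadell and Husseini, 1988). Let $h_1,\dots,h_k:(S^p)^k\to\mathbb R^p$ be continuous, with $h_j$ odd in its $j$-th argument and even in the others. Then the $h_j$ have a common zero.

To see the second fact, note that the $h_j$ form a section of the sum of $p$ copies of each tautological line bundle over $(\mathbb{RP}^p)^k$. The top Stiefel–Whitney class of this bundle is $x_1^p\cdots x_k^p\ne0$, where $x_j$ is the degree-one generator of the $j$-th factor.

**Step 1 - The target.** By Lemma 9, $\varpi$ has a continuous section over a small subcube of the given cube. Since $2kp\le q$, we may embed $Z=(\mathbb{RP}^p)^k$ in this subcube. Through the section, the rows $y_i$ become continuous functions on $Z$.

By the volume bound, $\frac12\mathcal Y$ contains points $c_1,\dots,c_n$ at mutual distances at least $\frac12n^{-1/D}=8\rho$. Regard the Euclidean sphere $S^p\subset\mathbb R^{p+1}$ as a subset of $\mathbb R^D$. At $([u_1],\dots,[u_k])\in Z$, let the $j$-th marked pair be
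$$a_j^\pm=c_j\pm2\rho\,\frac{u_j}{\|u_j\|}.$$

The other $M-2k$ atoms are constant. If $n=M$, place them at distinct unused centres. Otherwise, place them at distinct points within $2\rho$ of $c_{k+1}$. All atoms lie in $\mathcal Y$, and (i) holds throughout $Z$.

To extend the target to $\mathcal K$, use Tietze's theorem to extend each $u_ju_j^\top$ to a continuous symmetric-matrix-valued map. Let $u_j$ now denote a top eigenvector of this matrix. Let $g_j$ be the gap between its two largest eigenvalues, truncated at $1$. Use the pair $c_j\pm2\rho g_ju_j/\|u_j\|$.

This unordered pair is continuous where $g_j>0$, because the top eigenspace is then a continuously varying line. It collapses to $c_j$ as $g_j\to0$. We obtain a continuous $f:\mathcal K\to\mathcal P_M(\mathcal Y)$, which agrees with the previous definition on $Z$.

**Step 2 - Generic labels.** Choose $\gamma_1,\dots,\gamma_L\in\mathbb R^p$ such that, for every $F\subseteq\{1,\dots,L\}$ with $|F|<p$:

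- the vectors $(\gamma_i)_{i\in F}$ are linearly independent;
- their span contains no sum $\sum_{i\notin F}\omega_i\gamma_i$ in which the $\omega_i\in\{-1,0,1\}$ are not all zero.

Independent standard Gaussian vectors satisfy these finitely many conditions almost surely. It follows that, for $\omega\in[-1,1]^L$,
$$\sum_i\omega_i\gamma_i=0\quad\Longrightarrow\quad\omega=0\ \text{ or }\ \omega\text{ has at least }p\text{ non-integer entries}.\tag{6}$$

**Step 3 - A common zero.** Let $\chi(t)=\min\{1,(2-t/\rho)_+\}$. On $(S^p)^k$, define
$$\omega_{ji}=\chi(\|y_i-a_j^+\|)-\chi(\|y_i-a_j^-\|),\qquad h_j=\sum_{i=1}^L\omega_{ji}\gamma_i .$$
Replacing $u_j$ by $-u_j$ exchanges $a_j^+$ and $a_j^-$, and changes neither the rows nor the other atoms. So the $h_j$ have a common zero.

The open $2\rho$-balls around $a_j^+$ and $a_j^-$ are disjoint, so at most one of the two terms in $\omega_{ji}$ is non-zero. Hence $\omega_{ji}=0$ for all $i$ exactly when the $j$-th pair is abandoned. Likewise, $\omega_{ji}$ is a non-integer exactly when row $i$ is stray for that pair. At the common zero, (6) gives (ii). ∎

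## Appendix B. Basic Lemmata

**Lemma 9 (From Continuous Maps to MLPs).** *The set $\tilde{\mathcal K}$ is compact, and $\varpi$ is continuous and has continuous local sections. Let $y_1,\dots,y_L:\mathcal K\to\mathcal Y$ be continuous, and let $w_1,\dots,w_L$ be continuous probability weights on $\mathcal K$. Then $(\sum_iw_i\delta_{y_i})\circ\varpi$ is a uniform $\mathcal W_1$-limit of ReLU MLPs with softmax read-out. If every $w_i$ equals $1/L$, the uniform read-out suffices.*

*Proof.* Continuity of $\varpi$ is immediate. Let $\mu,\mu'$ be PICs at distance $t$. Every token of $\mu$ has mass at least $1/C$, so it lies within $Ct$ of a token of $\mu'$. For fixed $\mu$ and small $t$, this matches their $N$ tokens bijectively. Testing against Lipschitz bump functions shows that matched weights differ by $O(t)$. Both are multiples of $1/C$, so they agree for small $t$.

Listing the tokens of $\mu'$ in a fixed order of the tokens of $\mu$ therefore gives a continuous local section. The images of finitely many compact neighbourhoods under such sections, together with their row permutations, cover $\tilde{\mathcal K}$. Hence $\tilde{\mathcal K}$ is compact.

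Replacing $w_i$ by $(1-\eta)w_i+\eta/L$ changes the prediction by at most $2\eta$ and makes the logits $\log w_i$ continuous. ReLU networks with one hidden layer are uniformly dense in the continuous functions on a compact Euclidean set (Leshno et al., 1993, combined with Tietze's theorem). Apply this to $y_i\circ\varpi$ and $\log w_i\circ\varpi$. Both read-outs are uniformly continuous on bounded sets, which completes the proof. ∎

**Lemma 10 (A Universal Short Tour).** *Let $D\ge2$. Every finite $V\subset\mathcal Y$ has a total order such that all sequences $a_1\le\dots\le a_k$ in $V$ satisfy*
$$\sum_{i=1}^{k-1}\|a_{i+1}-a_i\|\le96\,k^{1-1/D}.$$

*Proof.* Let $\mathcal N_0=\{0\}$. For $l\ge1$, let $\mathcal N_l$ be a $2^{-l}$-net of $\mathcal Y$ with at most $x_l^D$ points, where $x_l=3\cdot2^l$.

Choose $J$ so large that a nearest-point map $\pi_J:V\to\mathcal N_J$ is injective. For $l<J$, obtain $\pi_l$ by composing $\pi_{l+1}$ with a fixed nearest-point map $\mathcal N_{l+1}\to\mathcal N_l$. Then $\|v-\pi_l(v)\|\le2^{1-l}$.

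Order each net arbitrarily, and order $V$ lexicographically by $(\pi_1,\dots,\pi_J)$. Since $\pi_l$ determines $\pi_1,\dots,\pi_{l-1}$, its fibres are intervals in this order.

Suppose that $l$ is the first level at which $\pi_l(a_i)\ne\pi_l(a_{i+1})$. Then $\|a_{i+1}-a_i\|\le2^{3-l}=24/x_l$. For a given $l$, this occurs for at most $\min\{k,x_l^D\}$ indices $i$. The total length is therefore at most
$$24\sum_{x_l\le k^{1/D}}x_l^{D-1}+24\sum_{x_l>k^{1/D}}\frac k{x_l}\ \le\ 48k^{1-1/D}+48k^{1-1/D},$$
since both sums are geometric and $D\ge2$. ∎
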